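# What's in a Count? Active Attacks on Subgraph Statistics, and a Sharp Threshold for Sparse Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backstrom, Dwork, and Kleinberg showed that a few fake accounts let an attacker read private edges off an anonymized social network. We ask how little has to be published for this to remain possible. Suppose the curator releases no graph, only the exact number of induced copies of each pattern on at most $s$ nodes. For $n$-node networks of polylogarithmic average degree, we show that the critical value of $s$ is one of two consecutive integers, both asymptotic to $\sqrt{2\log_2 n}$. From that value on, $O(\sqrt{\log n})$ accounts and unbounded computation reveal any chosen edge, with high probability, in every such network. Below it, no attack with polylogarithmically many accounts and links has a constant advantage over guessing on all such networks. With patterns about twice as large, we give a polynomial-time attack that works at every density.

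**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Theory, Security

**Keywords:** social networks, active attacks, subgraph counts, lower bounds

## 1. INTRODUCTION

**Counts in place of graphs.** Backstrom, Dwork, and Kleinberg [2] showed that removing the names from a social network does not protect its edges. An attacker who creates $O(\sqrt{\log n})$ accounts before the release can wire them into a recognizable pattern, find it in the published graph, and follow its links to chosen users. Among the legitimate reasons for wanting such a release, they list the frequencies of small subgraphs. This suggests a compromise: withhold the graph and publish the frequencies. These are standard statistics in network analysis [15], and they give an attacker no nodes to identify and no links to follow.

The argument of [2] adapts to this setting when the patterns are large. A random pattern on $(2+\delta)\log n$ nodes is unlikely to occur in the network, so its count shows whether the attacker's own copy is complete. For much smaller patterns this reasoning fails. Even a network with $n$ edges can contain every pattern on $(1-o(1))\log n$ nodes (see Section 4.2). The attacker then adds 1 to a count whose honest value it does not know.

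**The present work: Attacks on a subgraph census.** We show that active attacks continue to work with quadratically smaller patterns, and we determine where they stop. Call the list of counts of all patterns on at most $s$ nodes the *census of order $s$*. Call a class of networks *sparse* if it consists of all $n$-node networks with at most $m$ edges, where $n\le m\le n\cdot 2^{o(\sqrt{\log n})}$. This allows any polylogarithmic average degree. We define below an explicit integer $\sigma\sim\sqrt{2\log n}$, and prove the following.

- **A sharp threshold.** In every network of a sparse class, $\sigma-1$ accounts and $O(\log n)$ links reveal any chosen edge from the census of order $\sigma+1$, with high probability. The recovery takes exponential time. At order $\sigma-1$, every attack with $2^{o(\sqrt{\log n})}$ accounts and links is essentially no better than guessing on some network of the class.
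- **An efficient attack.** In every $n$-node network, $O(\sqrt{\log n})$ accounts reveal all edges among $2^{O(\sqrt{\log n})}$ targets from a census of order $O(\sqrt{\log n})$, with high probability and in polynomial time. The cut-based attack of [2] handles $\Theta(\sqrt{\log n})$ targets with this many accounts, and it needs the whole graph.
- **Inexact counts.** With $2^{O(\sqrt{\log n})}$ accounts, the first attack tolerates an adversarial additive error of $n^{O(1)}$ in every count. Relative error is different. For counts of connected patterns in networks of unrestricted density, a polynomially small relative error moves the threshold to $(2+o(1))\log n$, against attackers with a small polynomial number of links.

Roughly, a sparse network's census becomes vulnerable as soon as it has more entries than the network has edges. The lower bound holds for any summary of the network, so no summary that is much shorter is vulnerable in this way.

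**The nature of the attacks.** A *network* is an undirected graph $G$ on a set $V$ of $n$ named users. Let $\mathcal G(n,m)$ be the set of networks with at most $m$ edges. The attacker knows $V$ and $m$, and has two targets $w_1,w_2\in V$. Without seeing $G$, it creates a set $X$ of $k$ accounts and a random set of at most $\ell$ links, each with at least one end in $X$. Honest users create no further links to $X$. The resulting graph is $G^+$.

For a graph $F$, let $c_F(G^+)$ be the number of node sets of $G^+$ that induce a copy of $F$. The census of order $s$ lists $c_F(G^+)$ for all $F$ on at most $s$ nodes. From this list and its own random choices, the attacker must decide whether $(w_1,w_2)$ is an edge. It has *advantage $\gamma$* on a class if it is correct with probability at least $1/2+\gamma$ for every network in the class.

Both of our attacks rest on the observation that the entries of a long census cannot vary independently. The *vote-based attack* predicts the honest count of its secret pattern from the counts of other patterns, and checks whether the published count deviates. The *rank-based attack* arranges the counts into a matrix of low rank and reads off the direction that its own accounts contributed.

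The lower bound starts from a side remark in [2], that many parties can run an active attack simultaneously without interfering. We show that this is essentially forced for any attack with a worst-case guarantee and few links. A short summary cannot carry the answers to all of them.

**Parameters of the attacks.** Logarithms are to base 2. Put $a_s=2^{\binom s2}/s!$. The number of unlabeled graphs on $s$ nodes is $(1+o(1))a_s$ [10]. Let $\sigma=\sigma(n)$ be an integer $s$ that minimizes $|\log(a_s/n)|$. Stirling's formula gives
$$\sigma=\sqrt{2\log n}+\tfrac12\log\log n+O(1).$$
Since $a_{s+1}/a_s=2^s/(s+1)$, minimality gives
$$a_{\sigma+1}\ \ge\ n\cdot 2^{(1/2-o(1))\sigma},\qquad a_{\sigma-1}\ \le\ n\cdot 2^{-(1/2-o(1))\sigma}.\tag{1}$$

**Related work.** Later active attacks handle perturbed graphs [14] and repeated releases [3], and Narayanan and Shmatikov [17] de-anonymize using an auxiliary network. All of these need a published graph. The $\Omega(\sqrt{\log n})$ bound in [2] limits the number of accounts for attacks that plant a unique subgraph. Ours limits the information released, and assumes nothing about the attack beyond its budget.

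Exact subgraph counts are not differentially private [5, 12], but the usual demonstration gives the adversary all the other edges. Reconstruction attacks [4], including those behind lower bounds for locally private subgraph counting [6, 18], decode secret data from many queries aimed at it. Our attacker sees one fixed list of unlabeled counts and knows none of the edges. Farhadian [7] showed that almost every graph is determined by its subgraphs on $3\log n$ nodes. That result concerns typical graphs, and does not attach names to nodes. Inserting data in order to increase leakage has also been studied in machine learning [20].

We borrow several tools. The vote is the halving algorithm [13], applied at a random position in the spirit of [11]. Our matrix is a connection matrix in the sense of [8]; see [9] for related uses of rooted counts. The subspace test resembles Schmidt's method in signal processing [19]. The lower bound ends with the entropy calculation used for random access codes [1].

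## 2. THE VOTE-BASED ATTACK

### 2.1 Description of the Attack

Two nodes are *twins* if they have the same set of neighbors. For $s\ge4$, let $F_1,\dots,F_N$ contain one graph from each isomorphism class of 3-connected, twin-free graphs on $s$ nodes. We order the list so that the number of edges never increases, and write $c_i$ for $c_{F_i}$.

A uniformly random labeled graph on $s$ nodes fails to have these two properties with probability at most
$$\binom s2\sum_{1\le j\le (s-2)/2}\binom{s-2}{j}2^{-j(s-2-j)}+\binom s2 2^{-(s-1)}=o(1).$$
Each class contains at most $s!$ labeled graphs, so $N\ge(1-o(1))a_s$.

**The construction.**

(1) Choose a secret key $\kappa$ uniformly from $\{1,\dots,N\}$, and fix an edge $(u,v)$ of $F_\kappa$.

(2) Create one account for each of the other $s-2$ nodes of $F_\kappa$. With $w_1$ and $w_2$ in the roles of $u$ and $v$, create every edge of $F_\kappa$ except $(u,v)$.

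The planted copy of $F_\kappa$ is therefore complete exactly when the targets are adjacent.

**Recovering the edge.**

(1) Form an electorate of all $G'\in\mathcal G(n,m)$ such that $c_i(G')$ equals the published count of $F_i$ for every $i<\kappa$.

(2) Let each such $G'$ vote for the value $c_\kappa(G')$. Let $y$ be the value with the most votes, taking the smallest in a tie.

(3) Report an edge if and only if the published count of $F_\kappa$ differs from $y$.

### 2.2 Analysis

**THEOREM 2.1.** *For every $G\in\mathcal G(n,m)$, the vote-based attack errs with probability at most $(2m\log n)/N$.*

*Proof.* Let $z=1$ if $(w_1,w_2)$ is an edge, and $z=0$ otherwise. We first determine the effect of the planted accounts.

(CLAIM 1.) *We have $c_i(G^+)=c_i(G)$ for $i<\kappa$, and $c_\kappa(G^+)=c_\kappa(G)+z$.*

Suppose a node set $S$ induces some $F_i$ and meets $X$. The two targets separate $X$ from the rest of $V$, and $F_i$ is 3-connected. Hence $S\subseteq X\cup\{w_1,w_2\}$, and equality holds because both sets have $s$ nodes. If $z=1$, this set induces $F_\kappa$. If $z=0$, it induces a graph with fewer edges than any of $F_1,\dots,F_\kappa$. This proves Claim 1.

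Now define
$$\mathcal G_i=\{G'\in\mathcal G(n,m): c_j(G')=c_j(G)\text{ for all }j<i\},$$
and let $y_i$ be the winner of the vote on $c_i$ within $\mathcal G_i$. Call $i$ a *miss* if $y_i\ne c_i(G)$. The set of misses depends on $G$, but not on $\kappa$.

(CLAIM 2.) *There are at most $2m\log n$ misses.*

At a miss, $c_i(G)$ receives no more votes than the different value $y_i$, so $|\mathcal G_{i+1}|\le|\mathcal G_i|/2$. The sets $\mathcal G_i$ are nested and all contain $G$. Moreover $|\mathcal G_1|\le(\binom n2+1)^m\le n^{2m}$. This proves Claim 2.

By Claim 1, the attacker's electorate is $\mathcal G_\kappa$. Unless $\kappa$ is a miss, it obtains $y=c_\kappa(G)$, and the published count is $y+z$. Since $\kappa$ is uniform, Claim 2 gives the bound. ■

For a sparse class and $s=\sigma+1$, inequality (1) shows that the error probability is $o(1)$. For networks of unrestricted density we take $m=n^2$, and order $\sigma(n^2)+1=(2+o(1))\sqrt{\log n}$ suffices.

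The attack detects a change of 1 in a single count, so it may look fragile. The signal can, however, be amplified.

**THEOREM 2.2.** *Suppose each count is published with additive error at most $D$, where the errors may depend arbitrarily on $G^+$ and $\kappa$. For each integer $t\ge1$, there is an attack with $t(s-2)$ accounts whose error probability, for every $G\in\mathcal G(n,m)$, is at most*
$$\frac{2m\log n}{N}+\frac{ND}{t^{s-2}}.$$

*Proof.* Replace each account by a class of $t$ twins, and put $\lambda=t^{s-2}$. As before, a set that induces some $F_i$ and meets $X$ lies in $X\cup\{w_1,w_2\}$. Since $F_i$ is twin-free, the set contains at most one node of each class. It therefore consists of both targets and one node of each class, and there are $\lambda$ such sets. Thus Claim 1 holds with $\lambda z$ in place of $z$.

After the release, choose a real number $\rho$ uniformly from $[0,\lambda)$, and define $\langle x\rangle=\lfloor(x+\rho)/\lambda\rfloor$. Run the recovery with $\langle\cdot\rangle$ applied to all counts, both the published ones and those of the voters.

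Two numbers within $D$ of each other are rounded differently with probability at most $D/\lambda$. So, except with probability $ND/\lambda$, the attacker holds $\langle c_i(G)\rangle$ for all $i<\kappa$, together with $\langle c_\kappa(G)\rangle+z$. For each fixed $\rho$, the proof of Claim 2 applies to the functions $\langle c_i(\cdot)\rangle$. Since $\kappa$ is independent of $\rho$, it is a miss with probability at most $(2m\log n)/N$. ■

For a sparse class, take $s=\sigma+1$ and $t=\lceil(nND)^{1/(s-2)}\rceil$, where $1\le D\le n^{O(1)}$. The error probability is $o(1)$, and $t=2^{O(\sqrt{\log n})}$ because $N\le n^{1+o(1)}$.

**Some specific numbers.** The LiveJournal graph used in [2] has 4.4 million nodes and 77 million edges, so $2m\log n<3.5\cdot10^9$. A random 12-node graph has a node of degree at most 2 with probability below $0.393$. It has any other separation by two nodes with probability below $0.051$, and has twins with probability below $0.033$. Hence $N\ge a_{12}/2>7.7\cdot10^{10}$. In any network of this size, ten accounts and the census of order 12 determine a chosen edge with probability above $0.95$. This is a statement about information: neither that census nor the vote is practical to compute.

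## 3. THE RANK-BASED ATTACK

We now replace the vote by linear algebra, at the price of roughly doubling the order. The new attack needs no bound on the number of edges, and it handles many targets $w_1,\dots,w_b$ at once.

**The construction.** Let $F_1,\dots,F_N$ be the list from Section 2 for graphs on $r=\sigma+1$ nodes. Put $q=\lceil\log(b+1)\rceil$.

(1) Choose $\kappa$ uniformly from $\{1,\dots,N\}$, and create a set $Y$ of $r$ accounts inducing $F_\kappa$.

(2) Create a set $P$ of accounts inducing a path $p_0,p_1,\dots,p_{q+1}$.

(3) Create a hub $x$, linked to every account in $Y\cup P$.

(4) Fix distinct sets $S_1,\dots,S_b\subseteq P$, each consisting of $p_0$ and a non-empty subset of $\{p_1,\dots,p_q\}$. Link $w_i$ to the accounts in $S_i$.

There are no other links. The number of accounts is $k=\sigma+q+4$.

For a key $h$ and indices $i<j$, let $Q_{h,i,j}$ be the graph on $X\cup\{w_i,w_j\}$ that this construction produces with key $h$, with the edge $(w_i,w_j)$ included. Its *root* is $x$. An *embedding* is an injective map that preserves both edges and non-edges.

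For a node $v$ of $G^+$, let $\phi_{h,i,j}(v)$ count the embeddings of $Q_{h,i,j}$ into $G^+$ that send the root to $v$. These numbers form a vector $\phi(v)$ with $N\binom b2$ coordinates. Let $U_h$ be the space of vectors supported on the coordinates whose first index is $h$. Finally, set
$$M=\sum_{v}\phi(v)\phi(v)^{\mathsf T},$$
where the sum runs over all nodes of $G^+$.

**Efficiently recovering the edges.**

(1) Compute $M$ from the census of order $2k+3$. An entry $M_{\alpha\beta}$ counts pairs of embeddings of $Q_\alpha$ and $Q_\beta$ that agree on the root, and such a pair covers at most $2(k+2)-1$ nodes. Hence
$$M_{\alpha\beta}=\sum_F\mu_{\alpha\beta}(F)\,c_F(G^+),$$
where $F$ ranges over the patterns in the census, and $\mu_{\alpha\beta}(F)$ counts the pairs of this kind in $F$ that cover all of $F$.

(2) Intersect the column space of $M$ with $U_\kappa$.

(3) Report $(w_i,w_j)$ as an edge if and only if some vector in the intersection is non-zero in coordinate $(\kappa,i,j)$.

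**Analysis of the rank-based attack.**

**THEOREM 3.1.** *For every $n$-node network and any $b\ge 2$ targets, the rank-based attack finds exactly the edges among the targets with probability at least $1-(n+q+2)/N=1-o(1)$. It uses $k=\sigma+\lceil\log(b+1)\rceil+4$ accounts, the census of order $2k+3$, and time $2^{O(k^2)}$.*

*Proof.* We examine $\phi$ at the hub, and then at all other nodes.

(CLAIM 1.) *The coordinate $\phi_{h,i,j}(x)$ is non-zero if and only if $h=\kappa$ and $(w_i,w_j)$ is an edge.*

If both conditions hold, the identity is an embedding. Conversely, an embedding that fixes $x$ maps $Y\cup P$ bijectively onto the neighborhood of $x$. Both $F_h$ and $F_\kappa$ are connected, and neither is a path. So $Y$ maps to $Y$, which forces $h=\kappa$, and $P$ maps to itself by the identity or by reversal.

The image of $w_i$ lies outside $X$ and is adjacent to the image of $p_0$. Since $p_{q+1}$ has no neighbor outside $X$, reversal is impossible. The image of $w_i$ therefore has exactly $S_i$ as its set of neighbors in $P$, so it is $w_i$. The same holds for $w_j$, and hence the two are adjacent. This proves Claim 1.

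(CLAIM 2.) *If $v\in Y$, then $\phi(v)=0$. If $v\in V\cup P$, then $\phi(v)$ does not depend on $\kappa$.*

A node of $Y$ has degree at most $r$, while the root of each pattern has degree $r+q+2$. This gives the first statement.

For the second, note that every non-root node of a pattern is either adjacent to the root or has at least two neighbors in common with it, because $|S_i|\ge2$. If $v\in V\cup P$, a node of $Y$ is not adjacent to $v$, and their only possible common neighbor is $x$. So every embedding rooted at $v$ avoids $Y$. The graph $G^+-Y$ does not depend on $\kappa$, which proves Claim 2.

Let $L$ be the span of the vectors $\phi(v)$ for $v\in V\cup P$. By Claim 2, it is independent of $\kappa$, and $\dim L\le n+q+2$. Call a key $h$ *bad* if $L\cap U_h\ne\{0\}$. Non-zero vectors from different spaces $U_h$ have disjoint supports and are linearly independent. Hence at most $n+q+2$ keys are bad.

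The column space of $M$ is the span of all the $\phi(v)$, which is $L+\mathbb R\phi(x)$. By Claim 1, $\phi(x)\in U_\kappa$. If $\kappa$ is not bad, it follows that
$$(L+\mathbb R\phi(x))\cap U_\kappa=\mathbb R\phi(x),$$
and Claim 1 shows that the output is correct. The failure probability $(n+q+2)/N$ is $o(1)$ by (1).

The census and the matrix each have $2^{O(k^2)}$ entries, of $O(k\log n)$ bits each. Each coefficient $\mu_{\alpha\beta}(F)$ can be found by brute force in time $k^{O(k)}$. Exact Gaussian elimination then gives the stated running time. ■

For $b=2^{O(\sqrt{\log n})}$ we have $k=O(\sqrt{\log n})$, and the time is polynomial in $n$. For $b=2^{o(\sqrt{\log n})}$, the order of the census is $(2+o(1))\sigma$.

## 4. LOWER BOUNDS

### 4.1 Short Summaries

A *$B$-bit summary* is an isomorphism-invariant function $R$ of the graph $G^+$ that takes at most $2^B$ values. We place no restriction on the attacker's running time, or on which users it links to.

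**THEOREM 4.1.** *Let $n\ge3$ and $B\ge1$. Suppose an attack with $k$ accounts and at most $\ell$ links sees only a $B$-bit summary, and has advantage $\gamma>0$ on $\mathcal G(n,n)$. Then*
$$(2k+1)(\ell+1)>\frac{\gamma^3n}{6B}.$$

*Proof.* Let $T=\lfloor 2B/\gamma^2\rfloor+1$, so that $T\le3B/\gamma^2$. If the conclusion fails, then
$$T(2k+1)(\ell+1)\le\gamma n/2.\tag{2}$$
We superimpose $T$ copies of the attack so that each regards the others as part of the honest network.

For $i=1,\dots,T$, choose the following, all independently:

- the random coins $\omega_i$ of one run of the attack, which determine its set of links $A_i$;
- a uniform bit $z_i$;
- a uniform permutation $\pi_i$ of $V\cup X$.

Let $J_i$ consist of $A_i$, together with $(w_1,w_2)$ if $z_i=1$. Let $\Gamma$ be the graph on $V\cup X$ with edge set $\bigcup_i\pi_i(J_i)$. As seen by copy $i$, the other copies contribute the edges
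$$O_i=\pi_i^{-1}\Big(\bigcup_{j\ne i}\pi_j(J_j)\Big).$$
Thus $\Gamma$ is isomorphic to the graph with edge set $J_i\cup O_i$, and $O_i$ is independent of $(\omega_i,z_i)$.

(CLAIM.) *Given $\omega_i$ and $R(\Gamma)$, the attack outputs $z_i$ with probability at least $1/2+\gamma/2$.*

Call $O_i$ *clean* if none of its edges meets $X$ or equals $(w_1,w_2)$. It has at most $(T-1)(\ell+1)$ edges, and $\pi_i^{-1}$ sends each of them to a uniformly random pair. Such a pair meets $X$ with probability at most $2k/n$, and equals $(w_1,w_2)$ with probability at most $1/n$. By (2), $O_i$ is clean with probability at least $1-\gamma/2$.

Condition on $z_i$ and on a clean value of $O_i$. Let $G_i$ be the network on $V$ with edges $O_i$, together with $(w_1,w_2)$ if $z_i=1$. By (2), it belongs to $\mathcal G(n,n)$. The coins $\omega_i$ still have their original distribution, and $\Gamma$ is isomorphic to the result $G_i^+$ of attacking $G_i$ with these coins. So the attack outputs $z_i$ with conditional probability at least $1/2+\gamma$. Since $(1-\gamma/2)(1/2+\gamma)\ge1/2+\gamma/2$, the Claim follows.

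Write $z=(z_1,\dots,z_T)$ and $\omega=(\omega_1,\dots,\omega_T)$, and let $H_2$ be the binary entropy function. Given $\omega$, the bits $z_i$ are independent and uniform. Fano's inequality and the bound $1-H_2(1/2+\varepsilon)\ge2\varepsilon^2$ give
$$B\ \ge\ I(z;R(\Gamma)\mid\omega)\ \ge\ \sum_{i=1}^T I(z_i;R(\Gamma)\mid\omega)\ \ge\ \frac{T\gamma^2}{2}\ >\ B,$$
a contradiction. ■

**COROLLARY 4.2.** *Let $n\le m\le n\cdot2^{o(\sqrt{\log n})}$.*

*(i) From the census of order $\sigma+1$, an attack with $\sigma-1$ accounts and $O(\log n)$ links succeeds with probability $1-o(1)$ on every network in $\mathcal G(n,m)$.*

*(ii) From the census of order $\sigma-1$, every attack with $2^{o(\sqrt{\log n})}$ accounts and links has advantage $o(1)$ on $\mathcal G(n,m)$.*

*(iii) For fixed $0<\varepsilon<1$, constant advantage on $\mathcal G(n,m)$ from a census of order at most $(1-\varepsilon)\sqrt{2\log n}$ requires $(k+1)(\ell+1)\ge n^{2\varepsilon-\varepsilon^2-o(1)}$.*

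*Proof.* Part (i) is Theorem 2.1 together with (1). For the other parts we may assume $k\le n$. The census of order $s$ has $O(sa_s)$ entries, each at most $(2n)^s$. It is therefore a $B$-bit summary with $B=O(s^2a_s\log n)$.

For $s=\sigma-1$, inequality (1) gives $B\le n\cdot2^{-(1/2-o(1))\sigma}$. For $s\le(1-\varepsilon)\sqrt{2\log n}$, the bound $a_s\le2^{s^2/2}$ gives $B\le n^{(1-\varepsilon)^2+o(1)}$. Now apply Theorem 4.1, noting that $\mathcal G(n,n)\subseteq\mathcal G(n,m)$. ■

### 4.2 Relative Error

Theorem 2.2 shows that polynomial additive errors do not stop the attack. We now show that relative errors can. In this model, the constant 2 in the uniqueness argument of [2] is best possible.

We use Moon's construction [16] of a graph $W_s$, on at most $s2^{s/2}$ nodes, that contains every graph on at most $s$ nodes as an induced subgraph. Take a tournament on $\{1,\dots,s\}$ with all out-degrees at most $s/2$. The nodes of $W_s$ are pairs $(i,\alpha)$, where $\alpha$ assigns a bit to each out-neighbor of $i$. For an arc from $i$ to $j$, join $(i,\alpha)$ to $(j,\beta)$ when $\alpha_j=1$. For $s\le\log n-2\log\log n$, this graph has fewer than $n$ edges, as claimed in the introduction.

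**THEOREM 4.3.** *Fix $0<\delta<1$. Suppose the curator publishes only the counts of connected patterns on at most $s$ nodes, each with relative error at most $\eta$, choosing the errors as a function of $G^+$.*

*(i) If $s=\lceil(2+\delta)\log n\rceil$ and $\eta<1$, an attack with $s-2$ accounts succeeds with probability $1-o(1)$ on every $n$-node network, whatever the errors.*

*(ii) If $s\le(2-\delta)\log n$ and $\eta=n^{-\delta/10}$, there is a choice of errors against which every attack with at most $n^{\delta/10}$ links has advantage $o(1)$ on the class of all $n$-node networks.*

*Proof.* Part (i) is the union bound of [2]. Use the construction of Section 2.1. The probability that $F_\kappa$ occurs in $G$ is at most
$$\binom ns\Big/N\le(1+o(1))\,n^s2^{-\binom s2}=o(1).$$
If it does not occur, Claim 1 in the proof of Theorem 2.1 shows that its published count is non-zero exactly when the targets are adjacent.

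For (ii), put $t=\lceil n^{\delta/4}\rceil$, and obtain $W$ from $W_s$ by replacing each node with $t$ twins. Then $W$ has at most $n^{1-\delta/4+o(1)}$ nodes, and $c_F(W)\ge t^j$ for every $F$ on $j\le s$ nodes. The curator always publishes the true number of nodes. For the larger connected patterns, it publishes the counts $c_F(W)$ if they are all within the permitted error, and the true counts otherwise.

Form $G$ by placing $W$ on a uniformly random set of non-target users, and including $(w_1,w_2)$ according to a fair coin. The attacker links to at most $\ell\le n^{\delta/10}$ users, so it avoids $W$ with probability $1-o(1)$. This event is independent of the coin.

When it occurs, $G^+$ is the disjoint union of $W$ and a graph with at most $\ell+1$ edges. For connected $F$ on $j\ge2$ nodes and large $n$, we then have
$$0\le c_F(G^+)-c_F(W)\le(2\ell+2)^j\le\eta\,t^j\le\eta\,c_F(G^+).$$
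The release is thus the same for both outcomes of the coin. The attack's average success probability is at most $1/2+o(1)$, and so the same bound holds for some network. ■

## 5. DISCUSSION

The attacks in [2] make a pattern unique and then locate it. Our results show that neither step is needed. The secret pattern may occur many times in the honest network, and no node need ever be published. It is enough for the release to be long enough that its entries constrain one another.

Our lower bounds should not be read as privacy guarantees. They exclude attacks that work on every network, and a short census may still expose a particular network or help an attacker with outside knowledge. Guarantees of that kind call for mechanisms such as those in [5, 12].

Three questions remain open. First, for networks of unrestricted density we place the threshold for exact counts only between $(\sqrt2-o(1))\sqrt{\log n}$ and $(2+o(1))\sqrt{\log n}$. Second, our polynomial-time attack uses patterns twice as large as the sparse threshold, and we do not know whether this factor is necessary. Third, Theorem 4.1 says nothing about attackers who link to nearly every user, and we do not know whether they can exploit a census of much smaller order.
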